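# Sharp bounds on survivor-complier effects under selection on treatment, with ordered instruments and general outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is defined only for selected units, a natural instrumental variable estimand is the effect among always-selected compliers. Kennedy, Harris and Keele bounded this effect by bounding its numerator and denominator separately. We show that their bounds are not sharp: they can equal $[-1,1]$ when the effect is point-identified. We derive the identified set explicitly, for arbitrary covariates, discrete or continuous bounded outcomes, and any finite number of ordered instrument levels. The key fact is that a single latent distribution is extremal at almost all outcome thresholds at once. We also give an exact sensitivity analysis, and confidence limits that are uniformly valid without a margin condition or a lower bound on the complier proportion. Under regularity conditions the corresponding estimator is efficient, including for continuous outcomes.

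## 1 Introduction

### 1.1 Selection on Treatment

Consider the effect on mortality of prompt transfer to an intensive care unit (ICU). Sicker patients tend to be moved sooner, so direct comparisons are confounded, and bed availability is a natural instrument. But beds also affect who is accepted for intensive care, and only accepted patients have a waiting time. Restricting an instrumental variable analysis to these patients therefore introduces bias (Swanson et al. 2015; Ertefaie et al. 2016).

Kennedy, Harris and Keele (2019), henceforth KHK, studied the survivor-complier average treatment effect (SCATE). This is the effect among patients who would be accepted at any level of bed availability, and whose wait depends on that level. Their Theorem 2 bounds the SCATE for a binary instrument. Their Theorem 3 gives efficient estimators of the bounds when certain regression functions have no ties.

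Although described as sharp, these bounds lose information in three ways. They treat the numerator and denominator as unrelated, they ignore the joint distribution of treatment and outcome, and they use only two levels of the instrument. We remove all three losses.

### 1.2 Related Work & Contributions

General characterizations of such identified sets are now available. Bai et al. (2026) test candidate values of a principal effect through linear systems, partitioning the support when the outcome is continuous. Ji, Lei and Spector (2023), Ben-Michael (2025) and Khandamiryan and Semenova (2026) study bounds that average conditional linear programs.

Closest to our work, Semenova, Khandamiryan and Korobka (2026) express sharp bounds on principal effects as zeros of averaged conditional programs, provided the stratum proportion is bounded away from zero. Their leading explicit case is sample selection without monotonicity, where outcomes do not restrict that proportion. For their general class they derive the efficient influence function when the outcome has finite support.

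For the SCATE, outcomes do restrict the stratum proportion. The conditional program links all instrument levels, and it is infinite-dimensional for continuous outcomes. Our main contribution is to solve it explicitly (Theorem 1). The solution then yields an efficient influence function and an efficient estimator without finite outcome support (Theorem 2).

Several tools are borrowed. Writing an optimal ratio as a root goes back to Dinkelbach (1967), and is used by Ji et al. and Semenova et al. Our formula was suggested by the greedy solution of flow problems with several sinks (Edmonds 1970; Megiddo 1974). Obtaining valid inference from weak duality is due to Ji et al., and our margin argument follows Levis et al. (2023).

Section 2 sets out the model. Section 3 gives the bounds, sensitivity analysis and estimators. Section 4 works through examples, and Section 5 concludes. All proofs are in the Appendix.

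## 2 Notation, Estimand, & Identification

### 2.1 Notation

We observe independent copies of $(X,Z,A,Y)\sim\mathbb P$, with covariates $X$ and an instrument $Z\in\{0,\dots,K\}$, $K\ge1$. Treatment $A$ takes values in $\{\cdot,0,1\}$, ordered as $\cdot<0<1$, where $A=\cdot$ means that the unit is not selected. The outcome $Y\in[0,1]$ is defined when $A\ne\cdot$. Write $(A^{(z)},Y^{(z)})$ for potential values under instrument level $z$, and $Y_a$ for the potential outcome under treatment $a$.

Let $\pi_z(x)=\mathbb P(Z=z\mid X=x)$. Given $X=x$ and $Z=z$, let $f_z(y)$ and $q_z(y)$ be the subdensities of $Y$ on $\{A=0\}$ and $\{A=1\}$. They are taken with respect to a finite measure $\rho$, such as counting measure, Lebesgue measure or a mixture. We usually suppress $x$. For a function $f$ of $y$, write
$$\bar f=\int f\,d\rho,\qquad f(>u)=\int_{y>u}f\,d\rho,\qquad f(\le u)=\bar f-f(>u).$$
For $k=1,\dots,K$ define
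$$g_k=q_k-q_{k-1},\qquad m_k=(f_{k-1}-f_k)_+,\qquad r_k=\bar g_k-\bar m_k .$$
Thus $g_k$ describes the units that enter treatment at level $k$. The function $m_k$ is the smallest possible outflow from the untreated group, and $r_k$ is the inflow left over.

### 2.2 Causal Estimand

The survivor-compliers, their proportion and the SCATE are
$$\mathcal C=\{A^{(0)}=0,\ A^{(K)}=1\},\qquad \alpha=\mathbb P(\mathcal C),\qquad \psi=\mathbb E(Y_1-Y_0\mid\mathcal C).$$
For $K=1$ this is the estimand of KHK.

### 2.3 Identification Conditions

We use the following assumptions.

1. *Consistency.* $A=A^{(Z)}$, and $Y=Y^{(Z)}$ if $A\neq\cdot$.
2. *Positivity.* $\pi_z(X)>0$ for each $z$.
3. *Instrumentation.* $\alpha>0$.
4. *Unconfoundedness.* $Z\perp\!\!\!\perp (A^{(z)},Y^{(z)})\mid X$ for each $z$.
5. *Exclusion.* $Y^{(z)}=Y_a$ whenever $A^{(z)}=a\in\{0,1\}$.
6. *Monotonicity.* $A^{(0)}\le\dots\le A^{(K)}$.

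Assumption 5 is the usual exclusion restriction, which KHK state in words and in their causal graph. Their displayed version only equates means over the always-selected. They use it solely to conclude that $\psi$ equals the ratio
$$\psi^W=\mathbb E\{(Y^{(1)}-Y^{(0)})\mathbb 1(A^{(0)}\ne\cdot)\}/\alpha .$$
Proposition 2 gives sharp bounds on $\psi^W$ with no exclusion restriction, so their bounds are improved under either reading.

Call a law of the observed and potential variables *compatible* if it generates $\mathbb P$ and satisfies Assumptions 1, 2 and 4–6. Let $\mathcal C_k=\{A^{(0)}=A^{(k-1)}=0,\ A^{(k)}=1\}$, so that the $\mathcal C_k$ partition $\mathcal C$. Let $b_k$ and $c_k$ be the subdensities of $Y_1$ and $Y_0$ on $\mathcal C_k$ given $X$, and put $s_k=f_0-\sum_{j\le k}c_j$.

**Proposition 1.** *Functions $(b_k,c_k)_{k=1}^K$ arise from a compatible law if and only if, almost everywhere and for each $k$,*
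$$0\le b_k\le g_k,\qquad c_k\ge0,\qquad 0\le s_k\le f_k, \tag{1}$$
$$\bar b_k=\bar c_k,\qquad \int(c_k-m_k)_+\,d\rho\le r_k. \tag{2}$$
*A compatible law exists if and only if all $g_k\ge0$ and $r_k\ge0$. The smallest compatible value of $\alpha$ is $\alpha_\ell=\mathbb E\int(f_0-\min_zf_z)\,d\rho$.*

For $K=1$, the existence criterion is a case of the testable implications of Kwon and Roth (2026).

## 3 Sharp Bounds, Sensitivity Analysis, & Estimation

### 3.1 Bounds

For a threshold $u$, let $f^u_\tau=f_\tau$ if $\tau<K$, and let $f^u_K(y)=f_K(y)\mathbb 1(y>u)$. For $\kappa\in\{0,\dots,K\}$ and $J\subseteq\{1,\dots,\kappa\}$ define
$$V_{\kappa,J}(u,v)=\sum_{k\le\kappa,\,k\notin J}g_k(>v)+\sum_{k\in J}\bar g_k+\int\min_{0\le\tau\le\kappa}\Big\{f^u_\tau-\sum_{k\in J,\,k>\tau}m_k\Big\}d\rho-f_0(>u). \tag{3}$$
Then set
$$\Delta(u,v\mid X)=\min_{\kappa,J}V_{\kappa,J}(u,v),\qquad H(t)=\mathbb E\int_{\mathbb R}\Delta(u,u+t\mid X)\,du .$$
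For $|t|\le1$ the integrand vanishes outside $[-1,2]$. Let $H^-$ be the same function computed with $1-Y$ in place of $Y$.

**Theorem 1.** *Suppose Assumptions 1–6 hold.*

*(a) Every compatible law satisfies*
$$\mathbb P(\mathcal C,Y_1>v\mid X)-\mathbb P(\mathcal C,Y_0>u\mid X)\le\Delta(u,v\mid X). \tag{4}$$
*For each $t$, a single compatible law attains equality at $v=u+t$ for almost all $(X,u)$. Hence $H(t)$ is the maximum of $\mathbb E\{(Y_1-Y_0-t)\mathbb 1_{\mathcal C}\}$ over compatible laws.*

*(b) The identified set for $\psi$ is an interval with endpoints*
$$\psi_\ell=-\inf\{t:H^-(t)\le0\},\qquad \psi_u=\inf\{t:H(t)\le0\}.$$
*Both endpoints are attained if $\alpha_\ell>0$.*

For intuition, picture the initially untreated units flowing through the instrument levels, either staying untreated or leaving for treatment. The observed densities limit each route, and $V_{\kappa,J}+f_0(>u)$ is the capacity of a cut in this network. Part (a) says that nothing is lost by choosing the best cut separately at each threshold.

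The formula is short when the instrument is binary. We state upper bounds only, since lower bounds follow on replacing $Y$ by $1-Y$.

**Corollary 1.** *Let $K=1$ and write $g=g_1$, $m=m_1$. Then*
$$\Delta(u,v\mid X)=\min\{g(>v)-m(>u),\ f_0(\le u)\}.$$
*If $Y$ is also binary, with $\rho$ counting measure, define*
$$\begin{aligned}N&=\min\{g(1)-m(1),\ f_0(0)\},\\ M_+&=\max[\bar m,\ \min\{g(1),f_0(0)+m(1)\}],\\ M_-&=\min[\bar g,\ \bar f_0,\ \max\{g(1),f_0(0)+m(1)\}].\end{aligned}$$
*Then $\psi_u=\mathbb EN/\mathbb EM_+$ if $\mathbb EN>0$, and $\psi_u=\mathbb EN/\mathbb EM_-$ otherwise, with $0/0=-1$.*

The upper bound in KHK's Theorem 2 has the same form, with
$$N'=\min\{g(1)-f_0(1)+f_1(1),\ f_0(0)+q_0(0)\},\qquad M_+'=(\bar f_0-\bar f_1)_+,\qquad M_-'=\bar g .$$
Each ingredient is improved at every covariate value, since $N\le N'$, $M_+\ge M_+'$ and $M_-\le M_-'$. When $0<|\psi_u|<1$, their bound is therefore sharp exactly when $N=N'$ and the relevant denominators agree, almost surely.

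Their bounds can also be tightened without Assumption 5. The next result uses trimming as in Zhang and Rubin (2003) and Lee (2009), applied to $Y-tA$.

**Proposition 2.** *Let $K=1$ and drop Assumption 5. The sharp upper bound on $\psi^W$ is $\inf\{t:\mathbb E\int\Delta^W(u,u+t\mid X)\,du\le0\}$, where $\inf\emptyset=\infty$ and*
$$\Delta^W(u,v\mid X)=\min\big[\min\{f_1(>u),\bar f_0\}+q_1(>v),\ \bar f_0+\bar q_0\big]-f_0(>u)-q_0(>v).$$

### 3.2 Sensitivity Analysis

KHK vary $\alpha$ and the survivor intention-to-treat effect over a rectangle. Parts of that rectangle can be incompatible with the data. Theorem 1 gives the exact region.

**Corollary 2.** *The compatible values of $\alpha$ form the interval $[\alpha_\ell,\alpha_u]$, where $\alpha_u=\mathbb E\Delta(1,-1\mid X)$. For positive $\alpha_0$ in this interval, the values of $\psi$ compatible with $\alpha=\alpha_0$ are exactly those with*
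$$-\inf_t\{t+H^-(t)/\alpha_0\}\le\psi\le\inf_t\{t+H(t)/\alpha_0\}.$$

Prior knowledge such as $\alpha\ge\epsilon$ is used without loss by taking the union of these intervals over the permitted $\alpha_0$.

### 3.3 Estimation & Inference

We first write $\Delta$ as a minimum of linear functionals of $p=(f_z,q_z)_{z=0}^K$. A *cut* consists of $(\kappa,J)$ and measurable functions $\tau(y)\in\{0,\dots,\kappa\}$ and $I_k(y)\in\{0,1\}$. In (3), replace the minimum by evaluation at $\tau(y)$, and replace $m_k$ by $I_k(f_{k-1}-f_k)$. The result has the form
$$\langle w,p\rangle=\sum_z\langle w_z,p_z\rangle=\sum_z\int\{w_z(0,y)f_z(y)+w_z(1,y)q_z(y)\}\,d\rho,\qquad |w|\le2 .$$
If $\mathcal W(u,v)$ is the set of these weights, then $\Delta=\min_{w\in\mathcal W(u,v)}\langle w,p\rangle$.

Let $\hat p$ and $\hat\pi$ be fitted on a training sample, with each $\hat p_z$ nonnegative and of mass at most one. They need not satisfy the restrictions in Proposition 1. Let $\mathbb P_n$ average over $n$ further independent observations. The estimator has three steps.

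1. For $t$ on the grid of mesh $1/\lceil\sqrt n\rceil$ in $[-1,1]$, let $\hat w$ minimize $\langle w,\hat p(x)\rangle$ over $\mathcal W(u,u+t)$, breaking ties in a fixed order. Put $\hat h_t=\int_{-1}^2\hat w\,du$, and set $\hat h_t=0$ when $A=\cdot$.
2. Put $\hat\varphi_t=\varphi(\hat h_t;\hat p,\hat\pi)$, where
$$\varphi(h;p,\pi)=\frac{h_Z(A,Y\mid X)-\langle h_Z,p_Z\rangle(X)}{\pi_Z(X)}+\langle h,p\rangle(X).$$
Extend $\hat\varphi_t$ to all $t\in[-1,1]$ by linear interpolation, and let $\hat\sigma_t$ be its sample standard deviation.
3. For a critical value $\xi\ge0$, and with $\sup\emptyset=-1$, report
$$\hat U_\xi=\sup\{t\in[-1,1]:\ \mathbb P_n\hat\varphi_t+\xi(\hat\sigma_t+\epsilon_n)/\sqrt n\ge0\}.$$

Here $\epsilon_n\to0$ and $n^{1/4}\epsilon_n\to\infty$, for example $\epsilon_n=1/\log n$. The point estimator of $\psi_u$ is $\hat U_0$.

Let $\|\cdot\|$ be the $L_2(\mathbb P)$ norm, and let $\delta(x)=\sum_z\int(|\hat f_z-f_z|+|\hat q_z-q_z|)\,d\rho$. With the training sample held fixed, define
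$$B_n=\max_z\|\hat\pi_z-\pi_z\|\,\|\delta\|,\qquad R_n=\max_{t\text{ in the grid}}\{\mathbb E\langle\hat h_t,p\rangle-H(t)\}\ge0 .$$
The first is the usual product of errors, and the second is the cost of choosing wrong cuts. Two further conditions are needed for efficiency only.

**Condition 1.** $\alpha_\ell>0$, $|\psi_u|<1$, and $H$ is differentiable at $\psi_u$.

**Condition 2.** For almost all $(x,u)$ with $u\in[-1,2]$, any two minimizers $w,w'$ of $\langle\cdot,p(x)\rangle$ over $\mathcal W(u,u+\psi_u)$ satisfy $\langle|w-w'|,p(x)\rangle=0$.

Under these conditions let $w^*$ be such a minimizer, and put
$$\varphi^*=\varphi\Big(\int_{-1}^2w^*du;\,p,\pi\Big),\qquad \sigma_*^2=\operatorname{var}(\varphi^*),\qquad \alpha^*=-H'(\psi_u)\ge\alpha_\ell .$$

**Theorem 2.** *Suppose Assumptions 1–6 hold, $K$ is fixed, and all $\pi_z$ and $\hat\pi_z$ exceed a fixed positive constant. In (a) and (b), $\mathbb P$ may vary arbitrarily with $n$.*

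*(a) If $\xi>0$ and $\sqrt nB_n=o_{\mathbb P}(\epsilon_n)$, then $\liminf_n\mathbb P(\psi_u\le\hat U_\xi)\ge\Phi(\xi)$, where $\Phi$ is the standard normal distribution function.*

*(b) If $\alpha_\ell>0$, then $\alpha_\ell|\hat U_\xi-\psi_u|=O_{\mathbb P}\big(\sqrt{\log(e/\alpha_\ell)/n}+B_n+R_n\big)$.*

*(c) Let $\mathbb P$ be fixed and satisfy Conditions 1–2. Then $\varphi^*/\alpha^*$ is the efficient influence function of $\psi_u$ in the nonparametric model. If also $\|\delta\|+\max_z\|\hat\pi_z-\pi_z\|=o_{\mathbb P}(1)$ and $B_n+R_n=o_{\mathbb P}(n^{-1/2})$, then*
$$\hat U_\xi=\psi_u+\frac{\mathbb P_n\varphi^*}{\alpha^*}+\frac{\xi\sigma_*}{\alpha^*\sqrt n}+o_{\mathbb P}(n^{-1/2}).$$
*In particular, $\sqrt n(\hat U_0-\psi_u)\rightsquigarrow N(0,\sigma_*^2/\alpha^{*2})$.*

Part (a) needs none of the no-tie, Donsker or margin-type conditions in KHK's Theorem 3, and it allows $\alpha_\ell=0$. If $\pi$ is known, it holds for any $\hat p$, even an inconsistent one. Combining upper and lower limits with $\xi=1.96$ covers the whole identified set with asymptotic probability at least 95%.

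Part (c) shows that this protection costs nothing to first order at regular distributions. Efficiency refers to the $n$ evaluation observations, and hence to the full sample if the training sample has size $o(n)$.

The next result controls $R_n$ and shows that Conditions 1–2 accommodate continuous outcomes. Let $\gamma_1(x,y)$ be the smallest nonzero amount, over all $(\kappa,J,u)$, by which a choice of $(\tau(y),I(y))$ exceeds the pointwise minimum in (3). Let $\gamma_2(x,u,t)$ be the smallest nonzero value of $V_{\kappa,J}-\Delta$ at $(u,u+t)$. Empty minima are infinite.

**Proposition 3.** *(a) Always $R_n\le12\,\mathbb E\delta(X)$. Suppose also that, for some $\vartheta>0$ and all $\epsilon>0$,*
$$\mathbb E\int\mathbb 1(\gamma_1\le\epsilon)\,d\rho+\sup_{|t|\le1}\mathbb E\int_{-1}^2\mathbb 1(\gamma_2\le\epsilon)\,du\lesssim\epsilon^\vartheta .$$
*Then $R_n\lesssim\|\hat p-p\|_\infty^{1+\vartheta}$.*

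*(b) Let $K=1$, let $\rho$ be Lebesgue measure on $[0,1]$, and let $\alpha_\ell>0$. Conditions 1–2 hold if $g_1$ is bounded and, almost everywhere, $f_0,f_1,g_1,r_1$ are positive and $f_0\ne f_1$.*

With $\vartheta=1$, nuisance errors of order $o_{\mathbb P}(n^{-1/4})$ in these norms thus suffice for efficiency.

## 4 Examples

The following are exact population calculations with binary outcomes.

**Vacuous bounds for a point-identified effect.** Let $K=1$ and let $X$ be a fair coin. At each $X$, 60% of units are survivor-compliers with $Y_0=Y_1=X$. The rest have $(A^{(0)},A^{(1)})=(\cdot,0)$ and $Y_0=1-X$.

Then $\mathbb EN'=\mathbb EM_+'=0.2$, so by symmetry the KHK bounds are $[-1,1]$. In contrast, $N=0$ and $M_\pm=0.6$, so the identified set is $\{0\}$. All denominators are positive, so the gap persists at nearby distributions.

**A gain without exclusion.** Let $K=1$ with no covariates. A fraction $\epsilon$ are survivor-compliers with $Y^{(0)}=1$ and $Y^{(1)}=0$. The rest have treatment path $(\cdot,1)$ and outcome zero. The KHK bounds are $[-1,-\epsilon]$, whereas Proposition 2 gives $\psi^W=-1$.

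**A gain from a third instrument level.** Let $K=2$ with no covariates. Half the units have path $(0,1,1)$ and half have path $(\cdot,\cdot,0)$, and all outcomes are fair coins. Using levels 0 and 2 only, Corollary 1 gives $[-1,1]$. Using level 1 as well, $f_1=0$ forces $c_1=f_0$ and $b_1=g_1$, so $\psi=0$.

An intermediate level can therefore turn a vacuous identified set into a point. This cannot happen for the ordinary complier effect, which the two extreme levels already identify.

## 5 Discussion

We have given the exact identified set for the SCATE, jointly with the survivor-complier proportion. The results suggest keeping the ordered levels of an instrument such as bed availability, and modeling treatment and outcome jointly.

Some limitations remain. The formula for $\Delta$ has $2^{K+1}-1$ terms, so direct evaluation suits moderate $K$. We have not reanalyzed the ICU data or studied finite-sample performance. Finally, some dependence on $\alpha_\ell$ in Theorem 2(b) is unavoidable. If $\alpha_\ell=0$, adding an arbitrarily small group of survivor-compliers with $(Y_0,Y_1)=(0,1)$ makes $\psi=1$ compatible with a distribution arbitrarily close to $\mathbb P$.

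## 7 Appendix

### 7.1 Proof of Proposition 1

We work conditionally on $X$.

*Necessity.* Under a compatible law, $f_k$ is the subdensity of $Y_0$ on $\{A^{(k)}=0\}$, and $s_k$ is its subdensity on $\{A^{(0)}=A^{(k)}=0\}$. Likewise $g_k$ is the subdensity of $Y_1$ on $\{A^{(k-1)}\ne1,A^{(k)}=1\}$. This gives (1), and $\bar b_k=\bar c_k$ because both equal $\mathbb P(\mathcal C_k\mid X)$.

The subdensity of $Y_0$ on $\{A^{(k-1)}=0,A^{(k)}=1\}$ is at least $\max(c_k,m_k)$ and has mass at most $\bar g_k$. Subtracting $\bar m_k$ gives the inequality in (2).

*Sufficiency.* Draw $(A^{(0)},Y^{(0)})$ from the observed law at level 0, and put $e_k=f_k-s_k\ge0$. Suppose level $k-1$ has the observed law, with the untreated units split into those untreated since level 0 (subdensity $s_{k-1}$) and later entrants (subdensity $e_{k-1}$).

Move portions $c_k\le s_{k-1}$ and $(e_{k-1}-e_k)_+\le e_{k-1}$ of these two groups into treatment. Since $e_{k-1}-e_k=f_{k-1}-f_k-c_k$, the total outflow is $o_k=\max(c_k,m_k)$, and $\bar o_k\le\bar g_k$ by (2).

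From the unselected units, move mass $\bar g_k-\bar o_k$ into treatment, and move a group with $Y_0$-subdensity $(e_k-e_{k-1})_+$ into the untreated state. These two moves need total mass $(\bar f_k+\bar q_k)-(\bar f_{k-1}+\bar q_{k-1})$. This is available because $\bar f_k+\bar q_k\le1$.

Draw $Y_1$ with density proportional to $b_k$ on $\mathcal C_k$, and proportional to $g_k-b_k$ for the other newly treated units. The masses match because $\bar b_k=\bar c_k$. Level $k$ now has subdensities $s_k+e_k=f_k$ and $q_{k-1}+g_k=q_k$, which completes the induction. Set unassigned outcomes arbitrarily, and draw $Z$ from $\pi(X)$ independently. All transition probabilities are ratios of measurable functions, so this defines a compatible law.

*Existence and $\alpha_\ell$.* Constraints (1)–(2) imply $g_k,r_k\ge0$. Conversely, if these hold, take $s_k=\min_{j\le k}f_j$. Then $c_k\le m_k$, and $b_k=g_k\bar c_k/\bar g_k$ (zero if $\bar g_k=0$) satisfies (1)–(2). This choice minimizes $\alpha=\mathbb E(\bar f_0-\bar s_K)$, because every feasible choice has $s_K\le\min_zf_z$. ∎

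### 7.2 Proof of Theorem 1

Adding and subtracting $\sum_{k\in J}\bar m_k$ in (3) gives
$$V_{\kappa,J}=\sum_{k\le\kappa,\,k\notin J}g_k(>v)+\sum_{k\in J}r_k+\int\min_{\tau\le\kappa}\Big\{f_\tau^u+\sum_{k\in J,\,k\le\tau}m_k\Big\}d\rho-f_0(>u). \tag{5}$$

#### 7.2.1 Validity

The left side of (4) equals $\sum_kb_k(>v)+s_K(>u)-f_0(>u)$. Fix $(\kappa,J)$, and let $\tau=\tau(y)$ attain the minimum in (5). We bound $b_k(>v)$ in three cases.

- If $k\le\kappa$ and $k\notin J$, it is at most $g_k(>v)$.
- If $k\in J$, it is at most $\bar c_k\le r_k+\int\{m_k\mathbb 1(k\le\tau)+c_k\mathbb 1(k>\tau)\}\,d\rho$, by (2).
- If $k>\kappa$, it is at most $\bar c_k=\int c_k\mathbb 1(k>\tau)\,d\rho$.

By (1), $\sum_{k>\tau}c_k+s_K\mathbb 1(y>u)\le f^u_\tau$. Summing these inequalities proves (4).

If $u,v<0$ or $u,v\ge1$, the left side of (4) is zero. So is $V_{0,\emptyset}$ in the first case and $V_{K,\emptyset}$ in the second. Hence $\Delta=0$ in both cases, and $H$ is well defined.

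Let $G(t)$ be the supremum of $\mathbb E\{(Y_1-Y_0-t)\mathbb 1_{\mathcal C}\}$ over compatible laws. Since
$$Y_1-Y_0-t=\int\{\mathbb 1(Y_1>u+t)-\mathbb 1(Y_0>u)\}\,du,$$
integrating (4) gives $G(t)\le H(t)$.

#### 7.2.2 Sharpness

Let $\mathcal F$ be the set of $(b,c)$ satisfying (1). It is convex, closed and dominated in $L_1(\mathbb P_X\otimes\rho)^{2K}$, and hence weakly compact. So is its subset satisfying (2), and therefore $G(t)$ is attained.

For bounded measurable $\eta_k(x)$ and $\nu_k(x)\ge0$, define
$$\mathcal L=\mathbb E\sum_k\Big[\int(y-t-\eta_k)b_k\,d\rho+\nu_kr_k+\int\{(\eta_k-y)c_k-\nu_k(c_k-m_k)_+\}\,d\rho\Big].$$
Its infimum over $(\eta,\nu)$ is the objective of $G(t)$ if (2) holds, and is $-\infty$ otherwise.

The function $\mathcal L$ is concave and norm-continuous, hence weakly upper semicontinuous, on the compact convex set $\mathcal F$. It is affine and continuous in $(\eta,\nu)$. Under these conditions the minimax theorem of Sion (1958) allows the supremum and infimum to be exchanged, so $G(t)=\inf_{\eta,\nu}\sup_{\mathcal F}\mathcal L$. It remains to show that $\sup_{\mathcal F}\mathcal L\ge H(t)$ for each $(\eta,\nu)$.

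The constraints (1) are pointwise. At each $(x,y)$ the maximization is a feasible, bounded, finite linear program, and taking its first optimal basis gives a measurable maximizer. We may thus maximize pointwise. Fix $x$, and define
$$\kappa(u)=\max\{k\in\{0,\dots,K\}:\eta_j-\nu_j\le u\text{ for }1\le j\le k\},\qquad J(u)=\{1\le k\le\kappa(u):\eta_k>u\}.$$

The first two terms of $\mathcal L$ have maximum
$$\sum_k\Big\{\int(y-t-\eta_k)_+g_k\,d\rho+\nu_kr_k\Big\}=\int\sum_k\{\mathbb 1(\eta_k\le u)\,g_k(>u+t)+\mathbb 1(\eta_k-\nu_k\le u<\eta_k)\,r_k\}\,du .$$
Dropping the nonnegative terms with $k>\kappa(u)$ leaves
$$\int\Big\{\sum_{k\le\kappa(u),\,k\notin J(u)}g_k(>u+t)+\sum_{k\in J(u)}r_k\Big\}du. \tag{6}$$

For the third term, fix $y$ as well. Because $\sum_kc_k=f_0-s_K$, we must maximize
$$\sum_k\{\eta_kc_k-\nu_k(c_k-m_k)_+\}+ys_K-yf_0$$
over $c_k\ge0$ and $0\le s_k\le f_k$, subject to $s_{k-1}-s_k-c_k=0$ with $s_0=f_0$. Attach multipliers $d_1,\dots,d_K$ to these equalities, and put $d_{K+1}=y$. The Lagrangian is
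$$(d_1-y)f_0+\sum_k(d_{k+1}-d_k)s_k+\sum_k\{(\eta_k-d_k)c_k-\nu_k(c_k-m_k)_+\}.$$
Its supremum is finite only if $d_k\ge\eta_k-\nu_k$ for all $k\le K$. By linear programming duality, for some such $d$ the required maximum equals
$$(d_1-y)f_0+\sum_k(d_{k+1}-d_k)_+f_k+\sum_k(\eta_k-d_k)_+m_k .$$
Written as an integral over thresholds, this is
$$\int\Big\{\mathbb 1(d_1>u)f_0+\sum_k\mathbb 1(d_k\le u<d_{k+1})f_k+\sum_k\mathbb 1(d_k\le u<\eta_k)m_k-\mathbb 1(y>u)f_0\Big\}du .$$

Given $u$, let $\tau$ be the largest $k\in\{0,\dots,K\}$ with $d_1,\dots,d_k\le u$. Then $\tau\le\kappa(u)$, because $d_k\ge\eta_k-\nu_k$. The first two terms in braces sum to at least $f^u_\tau$, and the third is at least $\sum_{k\in J(u),k\le\tau}m_k$. The maximum is therefore at least
$$\int\Big[\min_{\tau\le\kappa(u)}\Big\{f^u_\tau+\sum_{k\in J(u),\,k\le\tau}m_k\Big\}-\mathbb 1(y>u)f_0\Big]du. \tag{7}$$

This expression no longer involves $d$. Its integrand is jointly measurable and vanishes outside a fixed bounded range of $u$. Integrating (7) over $y$, adding (6) and using (5), we obtain
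$$\sup_{\mathcal F}\mathcal L\ge\mathbb E\int V_{\kappa(u),J(u)}(u,u+t)\,du\ge H(t).$$
Thus $G=H$. A law attaining $G(t)$ has equality in the integral of (4), and hence in (4) itself for almost all $(X,u)$. This proves (a).

#### 7.2.3 The identified set

The compatible pairs $(\alpha,\mathbb E\{(Y_1-Y_0)\mathbb 1_{\mathcal C}\})$ form a compact convex set $\mathcal R$, since they are a continuous linear image of the feasible set. The ratio $\psi$ is continuous on the convex subset where $\alpha>0$. Its range is therefore an interval, which is compact if $\alpha_\ell>0$.

The objective in (a) equals $\alpha(\psi-t)$ when $\alpha>0$, and zero otherwise. So $H(t)\le0$ exactly when $\psi\le t$ under every compatible law with $\alpha>0$. This gives $\psi_u$. Replacing $Y$ by $1-Y$ changes the sign of $\psi$ and gives $\psi_\ell$. ∎

### 7.3 Proofs of Corollaries 1 and 2

For $K=1$, formula (3) gives
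$$V_{0,\emptyset}=f_0(\le u),\qquad V_{1,\emptyset}=g(>v)-m(>u),\qquad V_{1,\{1\}}=\bar g-m(>u)\ge V_{1,\emptyset}.$$

Let $Y$ be binary. For $t\in[0,1]$, the function $u\mapsto\Delta(u,u+t)$ equals $\min\{g(1)-\bar m,0\}$ on $[-t,0)$, equals $N$ on $[0,1-t)$, and equals $-m(1)$ on $[1-t,1)$. It vanishes elsewhere. Since $\bar m\le f_0(0)+m(1)$, its integral is $N-tM_+$.

For $t\in[-1,0]$ it equals $\min\{\bar g-m(1),f_0(0)\}$ on $[0,-t)$, equals $N$ on $[-t,1)$, and equals $\min\{g(1),\bar f_0\}$ on $[1,1-t)$. Checking the cases $g(1)\le f_0(0)+m(1)$ and $g(1)>f_0(0)+m(1)$ shows that its integral is $N-tM_-$. Corollary 1 now follows from Theorem 1(b) and $|\psi_u|\le1$.

By Theorem 1(a), $H(t)/|t|\to\alpha_u$ as $t\to-\infty$. For $t<-1$, the function $\Delta(u,u+t)$ is bounded, vanishes outside $[0,1-t)$, and equals $\Delta(1,-1)$ on $[1,-t)$. This gives $\alpha_u$.

The upper boundary $F$ of $\mathcal R$ is concave and upper semicontinuous, and $H(t)=\max_\alpha\{F(\alpha)-t\alpha\}$. Conjugate duality gives $F(\alpha_0)=\inf_t\{H(t)+t\alpha_0\}$. The lower boundary follows by symmetry, and convexity of $\mathcal R$ gives all intermediate values. ∎

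### 7.4 Proof of Proposition 2

Call the units with $A^{(0)}\ne\cdot$ survivors, and put $T_z=Y^{(z)}-tA^{(z)}$. For $\alpha>0$,
$$\alpha(\psi^W-t)=\mathbb E\{(T_1-T_0)\mathbb 1(\text{survivor})\}.$$
Given $X$, the survivors with $T_0>u$ have mass $f_0(>u)+q_0(>u+t)$. All survivors have mass $\bar f_0+\bar q_0$, and at most $\bar f_0$ of this mass is untreated at level 1. So the survivors with $T_1>u$ have mass at most the outer minimum in $\Delta^W(u,u+t)$.

One law attains this for every $u$. At level 1, retain the mass $\min(\bar f_0,\bar f_1)$ of untreated units with the largest outcomes, and pool them with the treated units. By monotonicity the pool has mass at least $\bar f_0+\bar q_0$. Declare as survivors the portion of that mass with the largest $T_1$, randomizing at ties.

At least mass $\bar q_0$ of these survivors is treated. Let a treated portion of exactly that mass be treated at level 0, let the other survivors be untreated at level 0, and let everyone else be unselected there. Draw level-0 outcomes in proportion to $q_0$ and $f_0$.

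Hence $\mathbb E\int\Delta^W(u,u+t\mid X)\,du$ is the maximum of $\mathbb E\{(T_1-T_0)\mathbb 1(\text{survivor})\}$. Laws with $\alpha=0$ are limits of mixtures with $\alpha>0$. The maximum is therefore nonpositive exactly when $\psi^W\le t$ for every law with $\alpha>0$. ∎

### 7.5 Proof of Theorem 2

We condition on the training sample. Below, $C$ denotes constants depending only on $K$, $\xi$ and the positivity constant. In particular $|\hat\varphi_t|\le C$. Write $T(t)=\mathbb P_n\hat\varphi_t+\xi(\hat\sigma_t+\epsilon_n)/\sqrt n$.

By Theorem 1, $H$ is a maximum of affine functions with slopes in $[-1,-\alpha_\ell]$. So it is convex and 1-Lipschitz, $H(\psi_u)=0$, and
$$H(t)\operatorname{sign}(\psi_u-t)\ge\alpha_\ell|t-\psi_u|. \tag{8}$$
Its linear interpolant $H_n$ on the grid satisfies $H\le H_n\le H+n^{-1/2}$. At grid points, iterated expectation gives
$$\mathbb P\hat\varphi_t-\mathbb E\langle\hat h_t,p\rangle=\sum_z\mathbb E\{(\pi_z/\hat\pi_z-1)\langle\hat h_{t,z},p_z-\hat p_z\rangle\}.$$
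By the Cauchy–Schwarz inequality and interpolation, for all $t\in[-1,1]$,
$$-CB_n\le\mathbb P\hat\varphi_t-H_n(t)\le R_n+CB_n. \tag{9}$$

#### 7.5.1 Coverage

Noncoverage implies $T(\psi_u)<0$, and (9) gives $\mathbb P\hat\varphi_{\psi_u}\ge-CB_n$. Let $\sigma$ be the standard deviation of $\hat\varphi_{\psi_u}$. By boundedness, $|\hat\sigma_{\psi_u}-\sigma|\le|\hat\sigma^2_{\psi_u}-\sigma^2|^{1/2}=O_{\mathbb P}(n^{-1/4})$. Outside an event of vanishing probability, noncoverage therefore implies
$$\sqrt n(\mathbb P_n-\mathbb P)\hat\varphi_{\psi_u}<-\xi(\sigma+\epsilon_n/2).$$
If $\sigma\ge n^{-1/4}$, the Berry–Esseen theorem bounds the probability of this event by $\Phi(-\xi)+Cn^{-1/4}$. Otherwise Chebyshev's inequality bounds it by $C/(\sqrt n\epsilon_n^2)\to0$. Neither bound depends on $\mathbb P$, which proves (a).

#### 7.5.2 Rate

By Hoeffding's inequality, the bound
$$|(\mathbb P_n-\mathbb P)\hat\varphi_t|\le L/\sqrt n+\alpha_\ell|t-\psi_u|/2$$
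fails at some grid point with probability at most
$$4\sum_{i\ge0}\exp\{-(L+\alpha_\ell i/4)^2/C\}\le C\alpha_\ell^{-1}e^{-L^2/C}.$$
When the bound holds on the grid, interpolation and (9) give, for all $t$,
$$|T(t)-H(t)|\le\alpha_\ell|t-\psi_u|/2+E_n,\qquad E_n=C\{(L+1)/\sqrt n+B_n+R_n\}.$$
By (8), $T(t)$ then has the sign of $\psi_u-t$ whenever $|t-\psi_u|>2E_n/\alpha_\ell$. Hence $|\hat U_\xi-\psi_u|\le2E_n/\alpha_\ell$. Taking $L$ to be a large multiple of $\sqrt{\log(e/\alpha_\ell)}$ proves (b).

#### 7.5.3 Efficiency

**Lemma 1.** *Assume Condition 2. Let $t_j\to\psi_u$, and let $p^j\to p$ in $L_1(\mathbb P_X\otimes\rho)$. If $w^j$ minimizes $\langle\cdot,p^j(x)\rangle$ over $\mathcal W(u,u+t_j)$, then $\mathbb E\int_{-1}^2\langle|w^j-w^*|,p\rangle\,du\to0$.*

*Proof.* By a subsequence argument we may assume $p^j(x)\to p(x)$ in $L_1(\rho)$ for almost every $x$. Fix such an $x$, and a $u$ for which Condition 2 holds and $u+\psi_u$ is not an atom of $\rho$.

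Moving $v$ from $u+t_j$ to $u+\psi_u$ changes the weights of a cut by $o(1)$ in the seminorm $\langle|\cdot|,p\rangle$, uniformly over cuts. So the cut defining $w^j$, evaluated at $p$ and $v=u+\psi_u$, exceeds $\Delta$ by $o(1)$.

This excess is the sum of $V_{\kappa,J}-\Delta$ and the integral of a nonnegative pointwise excess. The first term takes finitely many values, so it is eventually zero. The pointwise excess is either zero or at least $\gamma_1(x,y)>0$, so the set where it is positive has $\rho$-measure tending to zero. Correcting the cut on that set yields an exact minimizer, which agrees with $w^*$ by Condition 2. Thus $\langle|w^j-w^*|,p\rangle\to0$, and dominated convergence completes the proof. ∎

By (b), $\hat U_\xi-\psi_u=O_{\mathbb P}(n^{-1/2})$. Fix $L$. Only a bounded number of grid points affect $T$ on the window $|t-\psi_u|\le L/\sqrt n$. At these points, Lemma 1 applied along almost surely convergent subsequences, together with nuisance consistency, gives $\|\hat\varphi_t-\varphi^*\|=o_{\mathbb P}(1)$.

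Chebyshev's inequality then gives $(\mathbb P_n-\mathbb P)(\hat\varphi_t-\varphi^*)=o_{\mathbb P}(n^{-1/2})$ and $\hat\sigma_t=\sigma_*+o_{\mathbb P}(1)$, uniformly on the window. Condition 1 gives $H_n(t)=-\alpha^*(t-\psi_u)+o(n^{-1/2})$ there. Since $\mathbb P\varphi^*=H(\psi_u)=0$, (9) yields
$$T(t)=-\alpha^*(t-\psi_u)+\mathbb P_n\varphi^*+\xi\sigma_*/\sqrt n+o_{\mathbb P}(n^{-1/2})$$
uniformly on the window. The function $T$ is continuous and $|\psi_u|<1$, so $T(\hat U_\xi)=0$ with probability tending to one. This proves the expansion in (c).

It remains to compute the pathwise derivative. Let $d\mathbb P_\zeta=(1+\zeta\chi)\,d\mathbb P$, with $\chi$ bounded and of mean zero. Define $H_\zeta$ and $\psi_u(\zeta)$ by the same formulas, with $u\in[-1,2]$ and $t\in[-1,1]$. Expanding the marginal and conditional densities gives, uniformly over $|h|\le6$,
$$\mathbb E_\zeta\langle h,p_\zeta\rangle-\mathbb E\langle h,p\rangle=\zeta\,\mathbb E\{\varphi(h;p,\pi)\chi\}+O(\zeta^2). \tag{10}$$

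The difference $H_\zeta(t)-H(t)$ lies between the values of (10) at the minimizing $h$ for $p_\zeta$ and at the minimizing $h$ for $p$. It is therefore $O(\zeta)$ uniformly in $t$, and (8) gives $\psi_u(\zeta)-\psi_u=O(\zeta)$. Applying Lemma 1 to both minimizers shows that, uniformly over $|t-\psi_u|\le L|\zeta|$,
$$H_\zeta(t)=-\alpha^*(t-\psi_u)+\zeta\,\mathbb E(\varphi^*\chi)+o(\zeta).$$
Hence $\psi_u'(0)=\mathbb E(\varphi^*\chi)/\alpha^*$. Such scores are dense among mean-zero square-integrable functions, so $\varphi^*/\alpha^*$ is the efficient influence function. ∎

### 7.6 Proof of Proposition 3

(a) If $w$ is a minimizer for $p$, then $\langle\hat w-w,p\rangle\le\langle\hat w-w,p-\hat p\rangle\le4\delta$. Integrating over $u\in[-1,2]$ and $X$ gives the first claim.

Let $D=\|\hat p-p\|_\infty$. Replacing $p$ by $\hat p$ changes each $V_{\kappa,J}$, and each pointwise candidate in (3), by at most $CD$, where $C$ may now depend on $\rho$. The chosen pair $(\kappa,J)$ thus has excess at most $2CD\,\mathbb 1(\gamma_2\le2CD)$. The chosen pointwise candidate has excess at most $2CD\,\mathbb 1(\gamma_1\le2CD)$. Integrating gives the second claim.

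(b) The bound $\psi_u$ is attained and the outcomes have no atoms, so $|\psi_u|<1$. At $v=u+\psi_u$,
$$V_{1,\emptyset}-V_{0,\emptyset}=g_1(>v)-\bar m_1-\int_{y\le u}\min(f_0,f_1)\,d\rho .$$
This is strictly decreasing in $u$ on the interval $[0,1]\cup[-\psi_u,1-\psi_u]$. It equals $r_1>0$ to the left of that interval and $-\bar f_0<0$ to the right. So it vanishes at only one $u$.

The optimal pointwise weights are almost everywhere unique, because $f_0$ and $f_1$ are positive and distinct. Also $V_{1,\{1\}}-V_{1,\emptyset}=g_1(\le v)$ is positive unless $v\le0$, and in that case the two optimal cuts have the same weights almost everywhere. This proves Condition 2.

Finally, $\Delta(u,u+t\mid x)$ is uniformly Lipschitz in $t$ because $g_1$ is bounded, and it is differentiable at $t=\psi_u$ for almost all $(x,u)$. Dominated convergence gives Condition 1. ∎
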